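# Stability and Accuracy of Nested Cross-Validation in Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested cross-validation is the standard way to assess a learner whose hyperparameters are tuned on the data. Existing variance-reduction results assume that the whole tuned learner is stable. Without that assumption, the known bound on the mean squared error (MSE) with $n$ examples and $k$ folds is $O(k/n)$, the error of a single fold. We determine the worst-case order. For empirical risk minimization over a class of complexity $d$, it is $\Theta(\min\{k,\sqrt{kd}\}/n)$. For uniformly stable learners tuned on a hold-out set, the same rate holds up to a factor $\sqrt{\log k}$. If they are instead tuned by an inner cross-validation, the rate is $\Theta(k/n)$, and nested leave-one-out can be inconsistent with only two candidates. The upper bounds come from reversing the relation between stability on the validation set and generalization.

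## 1 Introduction

Most learning systems have two levels. The inner level trains a model for each hyperparameter, and the outer level selects the hyperparameter with the best validation score. The winning score is optimistic, so the whole procedure is commonly assessed by a further $k$-fold cross-validation (CV). This is *nested CV* [1, 2].

How much is gained by averaging over the folds is not well understood. The MSE is never worse than the $O(k/n)$ of one fold [3]. Better bounds hold for stable learners [4, 5, 6], but tuning involves an arg min, which is discontinuous even if every candidate is stable. Nachum, Urbanke and Weinberger [7, 8] recently proved a lower bound of order $\sqrt k/n$ for empirical risk minimization (ERM), and built other rules with MSE of order $k/n$. To locate tuned learners in this range, we answer two questions:

- *Does tuning preserve the stability of the learners being tuned?*
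- *How does the error of nested CV depend on the number of folds and the size of the search?*

Our starting point is an idea of Bao, Wu, Li, Zhu and Zhang [9]. They freeze the training set, regard the outer level as a learner on the validation set, and bound its overfitting by its response to replacing one validation point. When the outer level is solved exactly, we show that this argument also runs backwards.

The first contribution is a stability theorem for hold-out tuning (Section 4.1). If two searches overfit little and reach nearly the same optimal validation *score*, then they select nearly the same *model*, whatever their candidate sets. For $O(1/n)$-stable learners and a search of complexity $d$, such as $d=\log(2T)$ for $T$ candidates, this gives

$$\text{worst-case MSE with hold-out tuning}\ \asymp\ \frac{\min\{k,\sqrt{kd}\}}{n}. \tag{1}$$

For ERM, the bounds in (1) match up to constants. When the inner level is retrained for each fold, they match up to $\sqrt{\log k}$.

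The second contribution is a separation (Section 4.2). An inner CV can destroy stability, and already for two $O(1/n)$-stable learners

$$\text{worst-case MSE with CV tuning}\ \asymp\ \frac kn. \tag{2}$$

Finally, Section 4.3 observes that an entropy term in the outer level gives MSE $O(\log T/n)$ for every $k$.

## 2 Problem Formulation

All examples are i.i.d. from a distribution on a space $Z$. We identify a model with its loss function $f:Z\to[0,1]$. For a function $h$ and a sample $U$, write

$$h(U)=\sum_{z\in U}h(z),\qquad R(h)=\mathbb E_z h(z),\qquad v(h)=\operatorname{Var}_z h(z).$$

The letters $c,C$ denote positive absolute constants. We assume that minimizers exist and are chosen measurably. Tie-breaking is otherwise arbitrary.

The inner level is a family of deterministic learners $A_\lambda$, $\lambda\in\Lambda$. It is *$\beta$-stable* if replacing one point of a training set $W$, of any size in use, changes $A_\lambda(W)(z)$ by at most $\beta$ for all $\lambda$ and $z$. Lipschitz convex losses with a fixed strongly convex penalty give $\beta=O(1/|W|)$ [10].

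Given an independent validation set $U$ of size $m$, the bilevel program returns

$$f=A_{\hat\lambda}(W),\qquad \hat\lambda\in\arg\min_{\lambda\in\Lambda}A_\lambda(W)(U). \tag{3}$$

Its *validation gap* is $\mathbb E|R(f)-f(U)/m|$. With $T$ candidates, the sub-Gaussian maximal inequality bounds the gap by $\sqrt{\log(2T)/(2m)}$, as in [9, Theorem 4]. If the candidates are 0–1 losses of a class of VC dimension $d$, the gap is at most $C\sqrt{d/m}$ [11, Theorem 8.3.23]. We write $d$ for either $\log(2T)$ or the VC dimension.

ERM is the case of (3) with no training points. By conditioning, it includes selection among arbitrary models trained once on separate data.

## 3 Cross-Validating the Bilevel Program

Split a sample $S$ of size $n=kb$ into $k\ge2$ folds $B_1,\dots,B_k$ of size $b$. Let $f_j$ be the output of the tuned learner on $S\setminus B_j$, and define

$$\widehat R=\frac1n\sum_j f_j(B_j),\qquad \bar R=\frac1k\sum_jR(f_j),\qquad \mathrm{MSE}=\mathbb E(\widehat R-\bar R)^2 .$$

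The target $\bar R$ is the one used in [3–6]. We study two ways of tuning.

**Hold-out tuning (HT).** Each index is assigned in advance to training or validation, and $f_j$ solves (3) on $S\setminus B_j$. Each run has at least $\rho n$ validation points, for a fixed $\rho>0$.

**CV tuning (CT).** The indices are partitioned in advance into groups, so that deleting any fold leaves $K\ge2$ nonempty groups of equal size. Each run minimizes the $K$-fold CV error over these groups and refits the winner on $S\setminus B_j$. This covers inner leave-one-out, groups that meet all folds equally, and the use of the other $k-1\ge2$ folds as groups.

## 4 Main Results

Proofs are in the appendices.

### 4.1 Stability and Accuracy of HT

**Definition 1.** Let $f_i^{(j)}$ be the output $f_i$ after $B_j$ is redrawn independently. A learner is *$\Gamma$-stable on folds* if $\mathbb E\,v(f_i-f_i^{(j)})\le\Gamma$ for all $i\ne j$.

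This is a block form of the loss stability of Kumar et al. [5]. The following lemma is essentially due to [3, 5].

**Lemma 1.** *A learner that is $\Gamma$-stable on folds satisfies*

$$\mathrm{MSE}\le\min\Big\{\frac{k}{4n},\ \frac1{4n}+\frac{k\Gamma}{2n}\Big\}.$$

It remains to bound $\Gamma$. In the next theorem, the classes may depend on auxiliary data independent of the validation samples.

**Theorem 1 (Stability from generalization on validation).** *Suppose $f$ and $f'$ both have validation gap at most $g$.*

*(a) Let $U'$ be $U$ with $s$ given positions redrawn. If $f,f'$ are minimizers over the same class, computed from $U$ and $U'$ respectively, then*

$$\mathbb E\,v(f-f')\le17\sqrt s\,g .$$

*(b) If $f,f'$ minimize the loss on the same $U$ over two arbitrary classes, then for every $t\ge0$,*

$$\mathbb E\,v(f-f')\le(16t+40)\,g+\Pr\big(|f(U)-f'(U)|>t\big).$$

Part (b) handles the inner level. Changing the training set changes every candidate, but we only have to control one number, the optimal score.

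**Theorem 2 (HT preserves stability).** *Let the inner level be $\beta$-stable, and let (3) have validation gap at most $g$. If $f'$ is the output after one training or validation point is redrawn, then*

$$\mathbb E\,v(f-f')\le(16m\beta+40)\,g .$$

**Remark.** For fixed $d$, the bound vanishes when $\beta=o(m^{-1/2})$, and this threshold is sharp. Take uniform $x\in\{\pm1\}$ and $1/m\le\beta\le1/2$, and consider the two learners $\frac12\pm\big(\frac x4+\frac\beta2\prod_{x'\in W}x'\big)$. With probability at least $c\min\{1,\beta\sqrt m\}$, the mean of $U$ lies in $(-2\beta,2\beta)$. Redrawing a training point then changes the winner with probability $1/2$, in which case $v(f-f')=1/4$.

**Theorem 3 (Accuracy of nested CV).** *Suppose the inner level is $\beta$-stable and every run of HT has validation gap at most $g$. Then*

$$\mathrm{MSE}\le\frac3n+\big(57+16\,n\beta\sqrt{\log k}\big)\,g\sqrt{\frac kn}.$$

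*For ERM,*

$$\mathrm{MSE}\le\frac1{4n}+9g\sqrt{\frac kn}.$$

Here $g$ can be the actual gap on the distribution at hand, so no complexity measure is required. Substituting $g\le C\sqrt{d/(\rho n)}$ and using Lemma 1 gives the upper bound in (1). The next theorem matches it.

**Theorem 4 (Lower bound).** *For all $T\ge2$, $k\ge2$ and $n=kb$, there are a distribution and at most $T$ binary classifiers, all of risk $1/2$, such that every ERM has*

$$\mathrm{MSE}\ge c\,\frac{\min\{k,\sqrt{k\log T}\}}{n}.$$

This class has VC dimension at most $\log_2T$, so the theorem covers both meanings of $d$. In the worst case for ERM, averaging over folds therefore improves on a single fold by an unbounded factor exactly when $k/d\to\infty$.

**Remark.** One may prefer to estimate the risk of the ERM $f_S$ trained on all of $S$. The squared excess risks of $f_S$ and of each $f_j$ have expectation $O(d/n)$. Hence

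$$\mathbb E\big(\widehat R-R(f_S)\big)^2\le C\,\frac{d+\sqrt{kd}}{n}.$$

All risks in Theorem 4 are equal, so for $k\ge d$ the worst-case rate is $\Theta(\sqrt{kd}/n)$ for this target too. In particular, the order $\sqrt k/n$ in the lower bound of [7, 8] is attained by every ERM over every fixed VC class.

### 4.2 Comparison with CT

In CT, each point affects the scores both as a validation point and as a training point. These effects can cancel exactly, leaving the choice to an arbitrarily small remainder.

**Theorem 5 (CT does not preserve stability).**

*(a) For all $n$, $k$ and every admissible grouping, there are a distribution and two $(2/n)$-stable learners for which CT has $\mathrm{MSE}\ge ck/n$.*

*(b) For every split of $n$ points into $K\ge2$ equal groups, there are a distribution and two $(2/n)$-stable learners with the following property. If they are tuned by $K$-fold CV, redrawing one point gives $\mathbb E\,v(f-f')\ge c$.*

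Together with Lemma 1, part (a) proves (2). At $k=n$, nested leave-one-out has constant MSE under CT. For the same two learners under HT, its MSE is $O(\sqrt{\log n/n})$, provided a constant fraction of the points is used for training.

### 4.3 The Regularized Outer Level

Let $C_\lambda$ be the average validation loss of candidate $\lambda$ under HT or CT, taking $\rho=1/2$ for CT. Replace the arg min over $T$ candidates by

$$\pi=\arg\min_{p}\ \sum_\lambda p_\lambda C_\lambda+\frac1\eta\sum_\lambda p_\lambda\log p_\lambda ,$$

so that $\pi_\lambda\propto e^{-\eta C_\lambda}$. Each run draws $\hat\lambda\sim\pi$ independently. This is the exponential mechanism [12], and its standard sensitivity bound gives the following.

**Proposition 1.** *The expected selected score is within $\log T/\eta$ of the best score, and*

$$\mathrm{MSE}\le\frac1{4n}+\frac12\Big(\beta+\eta\beta+\frac{\eta}{\rho n}\Big)^2 .$$

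For $\beta=O(1/n)$ and $\eta=\sqrt{n\log T}$, the MSE is $O(\log T/n)$ for every $k$.

## 5 Related Work

**Cross-validation.** The results of [4, 5, 6] take stability of the complete learner as a hypothesis. Recent work [13] verifies such conditions for smooth, strongly convex learners in high dimensions. For uniformly stable learners and fixed $k$, the bias relative to the full-sample risk need not vanish [14], which is why our general target is $\bar R$. We know of no earlier general bound below $k/n$ for tuning with a retrained inner level.

For plain ERM, Kearns and Ron [15] bounded the leave-one-out error, and Cornec [16] combined bounds of that type with hold-out tail bounds. Integrating such tails gives the ERM upper bound up to logarithmic factors. That argument uses the fact that the CV error is at least the minimized empirical error, which can fail once the inner level is retrained. For ERM, our additions are the distribution-dependent bound without logarithms and the matching lower bound in $k$ and $d$.

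The near-tie mechanism in Theorem 4 extends the majority example of [8, 15]. The oscillating rule in Theorem 5 adapts the periodic counterexamples of [7, 15]. The new point there is that CT produces such a rule from stable learners.

**Stability.** Bao et al. [9] prove stability on validation for gradient-based tuning with a fixed training set, and treat grid search by a maximal inequality. Mukherjee et al. [17] relate consistency of ERM to stability at the deleted point. Caponnetto and Rakhlin [18] and Kur et al. [19] study the stability of near-minimizers over a single class. The view that sampling noise stabilizes the leader also appears in [20]. The proof of Theorem 1(b) uses Stein's exchangeable pairs [21].

## 6 Conclusion

Hold-out tuning preserves stability, and nested CV then has worst-case MSE of order $\min\{k,\sqrt{kd}\}/n$. With an inner CV, the worst case is no better than using one fold.

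Three points remain unresolved. First, we have not removed the factor $\sqrt{\log k}$ for a retrained inner level. Second, our analysis of HT keeps the split fixed across runs and does not refit the winner on the validation data. Third, the learners in Theorem 5 are designed to be a worst case, and we do not know whether common learners behave in this way.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

Let $\xi_j=f_j(B_j)/b-R(f_j)$, so that $\widehat R-\bar R=\frac1k\sum_j\xi_j$. Let $\mathbb E_j$ integrate over $B_j$ only. Then $\mathbb E_j\xi_j=0$ and $\mathbb E\xi_j^2\le1/(4b)$. Jensen's inequality gives the first bound.

For $i\ne j$, the identities $\mathbb E_i\xi_i=\mathbb E_j\xi_j=0$ imply

$$\mathbb E\,\xi_i\xi_j=\mathbb E\,(\xi_i-\mathbb E_j\xi_i)(\xi_j-\mathbb E_i\xi_j).$$

Writing a variance as half the expected squared difference of two independent copies gives

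$$\mathbb E(\xi_i-\mathbb E_j\xi_i)^2=\frac{\mathbb E\,v(f_i-f_i^{(j)})}{2b}\le\frac\Gamma{2b}.$$

By Cauchy–Schwarz, $\mathbb E\xi_i\xi_j\le\Gamma/(2b)$. The diagonal terms contribute at most $1/(4n)$ to the MSE. ∎

If the runs use independent random coins, the $\xi_j$ are independent given the data. The lemma then holds with $\Gamma$ computed for the outputs averaged over the coins.

### A.2 Proof of Theorem 1

**Lemma 2.** *If the law of $(a_1,\dots,a_s)\in[-2,2]^s$ is invariant under sign changes of the coordinates, then*

$$\mathbb E\Big|\sum_ia_i\Big|\ge\frac{\sum_i\mathbb Ea_i^2}{\sqrt{8s}}.$$

*Proof.* Let $Q=\sum_i a_i^2\le4s$. Khintchine's inequality gives $\mathbb E|\sum_i a_i|\ge\mathbb E\sqrt{Q/2}$, and $\sqrt{Q/2}\ge Q/\sqrt{8s}$. ∎

For a sample $V$, let $M(V)$ be the minimum total loss over the class. Let $\delta_V(f)=f(V)-M(V)\ge0$.

**Part (a).** Condition on the auxiliary data, and let $\mu_N$ be the mean of $M$ on $N$ points. An empirical mean on $m+r$ points is the average of the empirical means on the subsets of size $m$. Since a minimum of averages is at least the average of the minima, $\mu_{m+r}/(m+r)\ge\mu_m/m$.

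Thus, if $V$ consists of $r$ points independent of $(U,f)$,

$$\mathbb E\,\delta_{U\cup V}(f)=\mu_m+r\,\mathbb ER(f)-\mu_{m+r}\le r\,\mathbb E\big[R(f)-f(U)/m\big]. \tag{4}$$

After averaging over the auxiliary data, this is at most $rg$. The same holds for $(U',f')$.

Let $\Omega$ consist of the $m+s$ draws appearing in $U$ or $U'$, and let $V$ be $s$ fresh points. For $h=f-f'$,

$$h(V)=\delta_{\Omega\cup V}(f)-\delta_\Omega(f)-\delta_{\Omega\cup V}(f')+\delta_\Omega(f').$$

Applying (4) with $r=2s$ and $r=s$ yields $\mathbb E|h(V)|\le6sg$.

Let $V'$ be an independent copy of $V$. Conditionally on $h$, Lemma 2 gives

$$2\,\mathbb E|h(V)|\ge\mathbb E|h(V)-h(V')|\ge\frac{2s\,v(h)}{\sqrt{8s}}.$$

Therefore $\mathbb E\,v(h)\le12\sqrt{2s}\,g\le17\sqrt s\,g$.

**Part (b).** Let $M,M'$ be the optimal values for the two classes, and put $H=M-M'$ and $h=f-f'$. Obtain $\tilde U$ from $U$ by replacing a uniformly chosen point $z_I$ with a fresh point $z'$. Given the auxiliary data, the pair $(U,\tilde U)$ is exchangeable.

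Set $G=f(\tilde U)-M(\tilde U)$ and $G'=f'(\tilde U)-M'(\tilde U)$. Both lie in $[0,2]$. Since $\mathbb EM(\tilde U)=\mathbb EM(U)=\mathbb Ef(U)$,

$$\mathbb EG=\mathbb E[f(z')-f(z_I)]=\mathbb E[R(f)-f(U)/m]\le g,$$

and likewise $\mathbb EG'\le g$. The increment $\Delta=H(\tilde U)-H(U)$ satisfies $|\Delta|\le2$ and

$$\Delta=h(z')-h(z_I)-G+G'. \tag{5}$$

Let $\mathbb E_*$ average over $I$ and $z'$ only. By (5),

$$\mathbb E|\mathbb E_*\Delta|\le\mathbb E|R(h)-h(U)/m|+\mathbb EG+\mathbb EG'\le4g.$$

Let $\phi$ clip its argument to $[-t-2,t+2]$. By exchangeability,

$$\mathbb E\,\Delta\big(\phi(H(\tilde U))-\phi(H(U))\big)=-2\,\mathbb E\,\Delta\,\phi(H(U))\le8(t+2)g.$$

The integrand on the left is nonnegative, and it equals $\Delta^2$ on the event $E=\{|H(U)|\le t\}$. Hence $\mathbb E[\Delta^2\mathbf 1_E]\le8(t+2)g$.

Since $z'$ is fresh and $(G-G')^2\le2(G+G')$, equation (5) also gives

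$$v(h)\le\mathbb E_*\big(h(z')-h(z_I)\big)^2\le\mathbb E_*\big[2\Delta^2+4(G+G')\big].$$

So $\mathbb E[v(h)\mathbf 1_E]\le16(t+2)g+8g$. Outside $E$, use $v(h)\le1$. ∎

### A.3 Proofs of Theorems 2 and 3

Replacing one training point changes every total validation loss, and hence the minimum, by at most $m\beta$. Theorem 2 follows from Theorem 1(b) with $t=m\beta$ for a training point, and from Theorem 1(a) with $s=1$ for a validation point.

For Theorem 3, fix $i\ne j$ and redraw $B_j$ in two steps. Redrawing its validation points turns $f_i$ into $f'$. Theorem 1(a) gives $\mathbb E\,v(f_i-f')\le17\sqrt b\,g$. For ERM this is the only step, and Lemma 1 gives the claim.

Next, redraw the training points of $B_j$, turning $f'$ into $f''$. Condition on everything except the old and new values of these points. The difference $H$ of the two optimal scores has mean zero. It is a function of at most $2b$ independent points, each of which can change it by at most $n\beta$. McDiarmid's inequality gives

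$$\Pr(|H|>t)\le2\exp\Big(-\frac{t^2}{b\,n^2\beta^2}\Big)=\frac2k\qquad\text{for }t=n\beta\sqrt{b\log k}.$$

If $\beta=0$, then $H=0$ and the probability is zero. Using Theorem 1(b) and $v(h+h')\le2v(h)+2v(h')$, we may take

$$\Gamma=34\sqrt b\,g+\big(32n\beta\sqrt{b\log k}+80\big)g+\frac4k.$$

Substitute this into Lemma 1 and use $1/b\le1/\sqrt b=\sqrt{k/n}$. ∎

### A.4 Proof of Proposition 1

For the first claim, compare $\pi$ with the point mass on the best candidate, and note that the entropy of $\pi$ is at most $\log T$.

Replacing one point moves each score by at most $\alpha=\beta+1/(\rho n)$. Interpolate linearly between the two score vectors. The derivative of the $\pi$-mean of a fixed $[0,1]$-valued quantity is $-\eta$ times its covariance with the score increment, so it has magnitude at most $\eta\alpha$. The candidates themselves move by at most $\beta$. Thus the averaged output moves pointwise by at most $\beta+\eta\alpha$.

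The Efron–Stein inequality over the $b$ points of a fold, applied at each $z$, gives $\Gamma\le b(\beta+\eta\alpha)^2$. Now apply the randomized form of Lemma 1. ∎

## B A Worst Case for ERM: Proof of Theorem 4

**Lemma 3.** *Let $1\le r\le n$ and $1\le w\le\sqrt{n/r}$ be integers. There is $T'$ with $2\le T'\le11^r$ such that the following holds for $T'$ independent $\mathrm{Bin}(n,1/2)$ variables. With probability at least $cw\sqrt{r/n}$, the two smallest differ by at most $w-1$ and lie within $C\sqrt{nr}$ of $n/2$. For $r=1$, one can take $T'=2$.*

*Proof.* Let $N\sim\mathrm{Bin}(n,1/2)$, and set $a=\sqrt{nr/32}$, $y=n/2-a$ and $q=\Pr(N\le y)\le1/2$.

Split $n$ random signs into $r$ groups of size at least $n/(2r)$. By Paley–Zygmund and symmetry, a group of size $l$ has sum at most $-\sqrt l/2$ with probability at least $3/32$. If all groups do, the total is at most $-2a$. Hence $q\ge11^{-r}$.

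Take $T'=\lceil1/q\rceil$. The probability that exactly two variables are at most $y$ is

$$\binom{T'}2q^2(1-q)^{T'-2}\ge\frac1{16}.$$

For $1\le i\le y$,

$$\frac{\Pr(N=i-1)}{\Pr(N=i)}=\frac{i}{n-i+1}\le1-\frac{2a}n.$$

With $L=\lceil n/a\rceil$, it follows that $\Pr(N>y-L\mid N\le y)\ge1-e^{-2}$.

Cut the $L$ integers in $(y-L,y]$ into $\lceil L/w\rceil$ runs of length at most $w$. By Cauchy–Schwarz, the two variables fall in the same run with conditional probability at least $c/\lceil L/w\rceil\ge c'w\sqrt{r/n}$. Also $a+L\le C\sqrt{nr}$.

For $r=1$ and $T'=2$, apply the same cutting argument to $[n/2-\sqrt n,\,n/2+\sqrt n]$, which has probability at least $3/4$ by Chebyshev's inequality. ∎

*Proof of Theorem 4.* Let $z$ be uniform on $\{0,1\}^{T'}$, and let candidate $\lambda$ have loss $z_\lambda$. This is the 0–1 loss of a coordinate classifier when the label is always $0$. All risks equal $1/2$.

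Fix a small absolute constant $c_0$. If $k<1/c_0$, a single candidate has MSE $1/(4n)$, which suffices. Otherwise set

$$r=\min\big\{\lfloor c_0k\rfloor,\ \max\{1,\lfloor\log_{11}T\rfloor\}\big\},\qquad w=\lceil\sqrt b/32\rceil,$$

and take $T'\le T$ from Lemma 3. Its event has probability at least $c\sqrt{r/k}$.

Condition on the total losses of all candidates, with values in this event. The loss sequences of the candidates remain independent, and each is uniformly permuted. Let $f,\tilde f$ be the best two candidates on $S$, with ties ordered by index. Then

$$0\le\gamma:=(\tilde f-f)(S)\le\sqrt b/32.$$

For small $c_0$, both empirical means lie in $[1/4,3/4]$.

Put $Y_j=(\tilde f-f)(B_j)$. Any ERM satisfies

$$f_j(S)\ge f(S),\qquad f_j(S\setminus B_j)\le\min\{f(S\setminus B_j),\tilde f(S\setminus B_j)\}.$$

Subtracting these inequalities gives

$$f_j(B_j)\ge f(B_j)+(Y_j-\gamma)_+ . \tag{6}$$

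Pair the points of $B_j$ with those of another fold $B_i$. Swaps within pairs preserve the conditional law. So $Y_j-Y_i$ is a sum of $b$ terms in $[-2,2]$ whose joint law is invariant under sign changes. A binary sequence of mean $p$ contributes at least $2p(1-p)\ge3/8$ to the second moment of each term, so that moment is at least $3/4$. Lemma 2 gives $\mathbb E|Y_j-Y_i|\ge\sqrt b/4$.

Since $\mathbb EY_j=\gamma/k\ge0$,

$$\mathbb E(Y_j)_+\ge\tfrac12\mathbb E|Y_j|\ge\tfrac14\mathbb E|Y_j-Y_i|\ge\sqrt b/16 .$$

Summing (6) over $j$, we find that the conditional mean of $\widehat R-1/2$ is at least

$$\frac1{32}\sqrt{\frac kn}-C\sqrt{\frac rn}\ \ge\ \frac1{64}\sqrt{\frac kn},$$

provided $c_0$ is small enough. By Jensen's inequality,

$$\mathrm{MSE}\ge c\sqrt{\frac rk}\cdot\frac kn=\frac{c\sqrt{rk}}n .$$

Finally, $r\ge c\min\{k,\log T\}$. ∎

## C A Worst Case for CT: Proof of Theorem 5

**Construction.** An example consists of a uniform sign $x$ and an independent mark, present with probability $1/n$. Let $\omega=1/\sqrt b$ and $u(s)=\operatorname{sign}(\sin\omega s)$, with $\operatorname{sign}0=1$. For $\lambda=\pm1$, define

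$$A_\lambda(W)(z)=\frac12+\frac\lambda8\Big(x-\frac{x(W)}{|W|}-\frac{\kappa(W)}n\Big),\qquad \kappa(W)=u(x(W))\,\mathbf 1\{W\text{ has no mark}\}.$$

These losses lie in $[0,1]$. Every training set used by CT has at least $n/4$ points, so $\beta\le\frac18(\frac8n+\frac2n)\le\frac2n$.

Because the inner groups have equal size, the average of their means equals the average of the means of their complements. The inner CV score is therefore

$$\frac12-\frac{\lambda}{8nK}\sum_{l=1}^K\kappa(W_l),$$

where $W_1,\dots,W_K$ are the inner training sets. If a run contains exactly one mark, only the set $W_l$ that omits the marked group contributes. The winner is then $\kappa(W_l)$.

**Part (a).** For $k<128$, two identical constant learners with loss $(1+x)/2$ give MSE $1/(4n)$, which suffices. Assume $k\ge128$, and let $\lambda_j$ be the winner in run $j$. Then

$$\widehat R-\bar R=\frac1{8n}\sum_j\lambda_j\,x(B_j).$$

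With probability at least $1/e$, the sample has exactly one mark. Condition on this event and on the position of the mark, in fold $j_0$ and inner group $J$. Let $s=x(S\setminus J)$.

For $j\ne j_0$, write $s=y+r$, where $y=x(B_j\setminus J)$ is a sum of $b_j\le b$ signs. The independent sum $r$ has $N\ge(n-b)/2\ge b$ terms, and $\lambda_j=u(r)$. The signs in $B_j\cap J$ are independent of $(y,r)$, and $\mathbb E[y\cos\omega y]=0$. Expanding the cosine gives

$$\mathbb E[\lambda_j\,x(B_j)\cos\omega s]=-\mathbb E[y\sin\omega y]\cdot\mathbb E|\sin\omega r|.$$

Using $\sin\omega\ge\omega/2$ and $\cos\omega\ge1-1/(2b)$,

$$\mathbb E[y\sin\omega y]=b_j\sin\omega\,\cos^{b_j-1}\omega\ge\frac{b_j}{4\sqrt b}.$$

Moreover,

$$\mathbb E|\sin\omega r|\ge\mathbb E\sin^2\omega r=\frac{1-\cos^N(2\omega)}2\ge\frac14.$$

The last step uses $|\cos2|<1/2$ when $b=1$, and $0\le\cos2\omega\le e^{-2/b}$ when $b\ge2$.

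Now $\sum_{j\ne j_0}b_j\ge(n-b)/2\ge n/4$, while the term for $j_0$ has magnitude at most $\mathbb E|x(B_{j_0})|\le\sqrt b$. Therefore

$$\big|\mathbb E[(\widehat R-\bar R)\cos\omega s]\big|\ge\frac1{8n}\Big(\frac n{64\sqrt b}-\sqrt b\Big)\ge\frac1{1024\sqrt b}.$$

Applying Cauchy–Schwarz and removing the conditioning gives $\mathrm{MSE}\ge c/b=ck/n$.

**Part (b).** Use the same learners, with $u(x(W))$ replaced by the product of the signs in $W$. Fix the point to be redrawn. With probability at least $1/(8e)$, all of the following occur:

- the sample has exactly one mark;
- the mark lies outside the group of the chosen point;
- the redrawn point is unmarked and has the opposite sign.

The deciding product then changes sign, so the winner changes. In that case $f-f'$ equals $\pm x/4$ plus a constant, and $v(f-f')=1/16$. ∎
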